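# Limits of Convex Regularization for High-Dimensional Non-Linear Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations a convex regularizer needs to learn interactions of order at most $k$ among $r$ unknown variables out of $p$. The minimax sample size has order $r^k+r\log p$. We show that the best convex regularizer chosen before seeing the data needs order $r^k+r^{k/2}\log p$ observations for Boolean inputs, and order $r^k+(r\log p)^{k/2}$ for Gaussian inputs. The lower bounds hold for every loss and every regularization parameter, and use no computational assumption. They are matched by a multiple kernel learning norm. For sums of Hilbertian norms, which include hierarchical kernel learning with arbitrary weights, the Boolean recovery threshold is asymptotically $2\binom rk\log p$, and a hierarchical norm attains it. Finally, we show that discarding the kernels that are ill-conditioned on the observed inputs restores the minimax order.

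## 1 Introduction

Sparsity-inducing norms replace a search over subsets of variables by a convex program. For linear models with independent inputs, this costs little statistically. The $\ell_1$-norm finds $r$ relevant variables among $p$ from about $2r\log p$ observations (Wainwright, 2009), an order that no method improves at a constant noise level. In this paper, we ask whether the same is true for *non-linear* models.

Hierarchical kernel learning (HKL), as developed by Bach (2009), attaches a kernel to each subset of variables and penalizes a sum of Hilbertian norms over overlapping groups of kernels. Its consistency theorem requires a sample size proportional to $\log p$, multiplied by high powers of the number of active kernels and of the norm of the target. Related penalties are common in interaction modeling (Zhao et al., 2009; Radchenko and James, 2010). Bach suggests that other weights and other overlapping structures could be used, and several have since been studied (Jenatton et al., 2011; Yan and Bien, 2017). For pairwise interactions, She et al. (2018) prove upper bounds that pay $\log p$ for each active *interaction*, and minimax lower bounds that pay $\log p$ only for each active *variable*. This leaves open how much a better regularizer can gain.

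Existing lower bounds do not answer this question. Oymak et al. (2015) and Kliesch et al. (2019) treat combinations of prescribed norms, and Zhang et al. (2017) treat separable penalties on adversarial designs. Celentano and Montanari (2022) treat general convex penalties, for linear Gaussian designs with $n$ proportional to $p$. The closest mechanism is due to Lecué and Mendelson (2017), who construct heavy-tailed designs on which rare large entries defeat $\ell_1$-minimization but not $\ell_0$-minimization.

We settle the question for polynomial interactions among independent variables. The table gives the number of noiseless observations that the best regularizer in each class needs for recovery, in the regime of Section 2.

| Regularizers | Boolean inputs | Gaussian inputs |
|---|---|---|
| Fixed sums of Hilbertian norms | $(2+o(1))\binom rk\log p$ | not determined here |
| All fixed convex functions | $\Theta(r^k+r^{k/2}\log p)$ | $\Theta(r^k+(r\log p)^{k/2})$ |
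| Convex functions depending on the inputs | $O(r^k+r\log p)$ | $O(r^k+r\log p)$ |

For example, with Boolean inputs, $k=4$ and $\log p\asymp r^3$, the three orders are $r^7$, $r^5$ and $r^4$.

Our main result is the middle row. In Section 3.1, we show that no fixed convex function can do better, even when all features are orthonormal and take values $\pm1$. In Section 3.2, we give a norm that attains this bound, together with the input-dependent variant of the last row. In Section 3.3, we show that HKL with suitable weights is asymptotically optimal among sums of Hilbertian norms, including the leading constant.

**Notation.** We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$. The restriction of a vector $f$ to an index set $U$ is $f_U$. The order $k\geq2$ is fixed, and $c,C$ are positive constants that depend only on $k$ and may change from line to line. Limits are taken as $p\to\infty$. "With high probability" means with probability tending to one.

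## 2 Interaction Models and Regularizers

### 2.1 Sparse Interaction Models

Let $V$ be the set of non-empty subsets of $\{1,\dots,p\}$ with at most $k$ elements, and let $\Phi_v(x)=\prod_{j\in v}x_j$. We identify $f\in\mathbb R^V$ with the function $\sum_v f_v\Phi_v$. This is the subset decomposition of the kernel $\prod_j(1+x_jx_j')$, truncated at order $k$ and without its constant term.

For a set $J$ of variables, let $V_J=\{v\in V:v\subset J\}$, and let $\mathcal F_J$ be the space of vectors supported on $V_J$. For $k\leq r\leq p$, define
$$\mathcal M_r=\bigcup_{|J|=r}\mathcal F_J,\qquad s=\sum_{l=1}^k\binom rl\asymp r^k .$$

We use the following assumptions.

- **(A0)** *Independent inputs*: the entries $x_{ij}$, $i\leq n$, $j\leq p$, are independent. They are either all uniform on $\{-1,1\}$ (Boolean inputs) or all standard normal (Gaussian inputs).
- **(A1)** *Sparse interactions*: $y_i=\mathbf f(x_i)+\varepsilon_i$ with $\mathbf f\in\mathcal M_r$. The noise variables are independent $\mathcal N(0,\sigma^2)$, independent of the inputs, and $\sigma\geq0$ is fixed. We denote by $\mathbf K$ the set of variables on which $\mathbf f$ depends.
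- **(A2)** *Many irrelevant variables*: $\log r=o(\log p)$. For Boolean inputs, we also assume $\log p\leq r^{O(1)}$.

Under (A0) the features are orthonormal, so $\|f-\mathbf f\|^2$ is the excess prediction risk. With Boolean inputs they are also bounded, and the consistency condition of Bach (2009, Theorem 7) holds with the largest possible margin.

### 2.2 Regularized Estimation

Let $\Phi\in\mathbb R^{n\times V}$ be the design matrix. We consider
$$\min_{f\in\mathbb R^V}\ \frac1n\sum_{i=1}^n\ell(y_i,f(x_i))+\lambda\,\Omega(f),\tag{1}$$
where $\lambda>0$, and the loss takes values in $[0,+\infty]$ with $\ell(y,y)=0$. A *solution* is a minimizer with finite objective. Minimizing $\Omega$ over the *interpolants* $\{f:\Phi f=y\}$ is a special case. We say that $\Omega$ *recovers* $\mathbf f$ if, when $\sigma=0$, $\mathbf f$ is the only interpolant that minimizes $\Omega$.

A regularizer is *fixed* if it does not depend on the observations. It may depend on $n,p,r,k,\sigma$ and on the input distribution. The HKL norm is
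$$\Omega(f)=\sum_{v\in V}d_v\|f_{{\rm D}(v)}\|,\qquad {\rm D}(v)=\{w\in V:w\supset v\},\tag{2}$$
with weights $d_v>0$. More generally, a *sum of Hilbertian norms* is a norm of the form
$$\Omega(f)=\sum_G\|A_Gf\|,\tag{3}$$
with any finite number of arbitrary matrices $A_G$. This covers the Lasso, all overlapping groups, all weights inside the groups, and all penalties $\|Af\|_1$ that are norms.

No method recovers every element of $\mathcal M_r$ with high probability when $n<s$. Indeed, draw $\mathbf f$ uniformly from the unit sphere of one space $\mathcal F_J$ with $|J|=r$. Changing the sign of its component in $\mathcal F_J\cap\ker\Phi$ preserves both its law and the data, so the success probability is at most $1/2$. This accounts for the term $r^k$ in the table.

## 3 Sample Complexity in High Dimensions

Throughout this section, we write
$$N=r^{k/2}\log p\quad\text{for Boolean inputs},\qquad N=(r\log p)^{k/2}\quad\text{for Gaussian inputs}.$$

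### 3.1 Lower Bound for All Convex Regularizers

The following theorem requires no symmetry, homogeneity or tractability of the regularizer (see proof in Appendix B).

**Theorem 1 (Lower bound for fixed convex regularizers).** *Assume (A0–2), fix $\theta\in[0,1)$, and suppose that*
$$n\leq c\,\frac{1-\theta}{1+\sigma}\,N .$$
*For every fixed closed convex function $\Omega:\mathbb R^V\to\mathbb R\cup\{+\infty\}$, there is $\mathbf f\in\mathcal M_r$ with $\|\mathbf f\|=1$ such that the following holds with high probability, simultaneously for all losses and all $\lambda>0$.*

*(a) If Eq. (1) has a solution within distance $\theta$ of $\mathbf f$, then it also has a solution at distance at least $1-\theta$ from $\mathbf f$.*

*(b) If $\Omega$ is a norm, then every solution satisfies $\|\hat f-\mathbf f\|>\theta$.*

Taking $\theta=0$ and $\sigma=0$ rules out recovery. When $n=o(N)$, part (b) shows that in the worst case every norm is asymptotically no better than the zero predictor, even if an oracle chooses the loss and $\lambda$.

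**Origin of the bound.** Consider Boolean inputs and any $m\approx\frac14\log_2p$ observations. Many irrelevant variables equal $+1$ on all of them. The normalized sum of all interactions among $r$ such variables has norm one and equals $\sqrt s$ on these observations. Averaging over the choice of variables cancels its values on the other observations, and a convex regularizer cannot charge more for an average than for its most expensive term. When $n\ll m\sqrt s$, convex combinations of these averages interpolate the responses.

Comparing a regularizer with the convex hull of the model is a standard idea (Chandrasekaran et al., 2012). The exponent $k/2$ is the one that appears in the uniform estimation of $k$-th moments (Guédon and Rudelson, 2007).

**Number of irrelevant variables.** For Gaussian inputs and fixed $r\geq k\geq3$, every fixed convex regularizer requires $\log p=O(n^{2/k})$. Hence the scaling $\log p\asymp n$, which Bach (2009) proves for bounded features, does not extend to Gaussian polynomial features, however the regularizer is modified. His synthetic experiments use $k=2$, where $N=r\log p$.

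**Larger dictionaries.** Suppose that $\Omega$ is defined on a larger orthonormal family, such as all subsets or all Hermite polynomials. The proof applies unchanged when $\theta=0$. It applies for every $\theta$ when $\Omega(f_V)\leq\Omega(f)$ for all $f$, which is the case for HKL.

### 3.2 A Matching Multiple Kernel Learning Norm

We now use one kernel for each candidate set of variables, with overlapping feature spaces:
$$\Omega_r(f)=\min\Big\{\sum_{1\leq|J|\leq r}|J|^{1/2}\|f^J\|\ :\ f^J\in\mathcal F_J,\ \sum_Jf^J=f\Big\}.\tag{4}$$
This is multiple kernel learning with the kernels $|J|^{-1}\sum_{v\in V_J}\Phi_v(x)\Phi_v(x')$. It is an instance of the latent group Lasso (Jacob et al., 2009; Obozinski and Bach, 2012), and its dual norm is $\max_J|J|^{-1/2}\|g_{V_J}\|$.

We also define an input-dependent variant. Let $\Psi_J$ be the operator norm of the $n$-row design matrix formed by the multilinear monomials of degree at most $k-1$ in the variables of $J$, including the constant. The *pruned* regularizer $\widehat\Omega_r$ is given by Eq. (4), using only the sets $J$ with $\Psi_J\leq C_0\sqrt n$. It is convex, may take the value $+\infty$, and does not depend on $y$. The next theorem covers both regularizers (see proof in Appendix C).

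**Theorem 2 (Upper bounds).** *There are constants $C_0,\dots,C_3$, depending only on $k$, with the following property. Assume (A0–1), and take either*

*(a) $\Omega=\Omega_r$ and $n_0=r^k+N$, or*

*(b) $\Omega=\widehat\Omega_r$ and $n_0=r^k+r\log p$.*

*Let $n\geq C_1n_0$, $\ell(y,u)=|y-u|$ and $\lambda=C_2\sqrt{n_0/(rn)}$. With high probability, uniformly in $\mathbf f$, every solution of Eq. (1) satisfies*
$$\hat f\in\mathcal F_{\mathbf K}\qquad\text{and}\qquad\|\hat f-\mathbf f\|\leq C_3\,\sigma\sqrt{n_0/n}.$$

**Recovery and selection.** When $\sigma=0$, the theorem gives recovery, which completes the last two rows of the table. With noise, no irrelevant variable is selected. Each variable $j$ for which $\|\mathbf f_{{\rm D}(\{j\})}\|$ exceeds the error bound is selected.

**Dependence on the inputs.** Part (b) shows that the word "fixed" cannot be removed from Theorem 1. Under (A2), its rate is minimax optimal. Indeed, $\mathcal M_r$ contains an $s$-dimensional subspace and all $r$-sparse linear functions, so the usual Fano argument applies (see, e.g., Raskutti et al., 2011). Rescaling individual features by their empirical norms would not be enough, because all Boolean columns have the same norm.

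**Loss and computation.** The absolute loss keeps the dual variables bounded, a device also used in phase retrieval (Candès and Li, 2014). Both regularizers involve up to $p^r$ kernels, and we make no claim of computational efficiency.

### 3.3 Sums of Hilbertian Norms

The minimization over decompositions in Eq. (4) is essential. Norms of the form of Eq. (3) pay $\log p$ for each interaction, however many terms they have (see proof in Appendix D).

**Theorem 3 (Threshold for sums of Hilbertian norms).** *Assume (A0–2) with Boolean inputs and $\sigma=0$, and fix $\kappa>0$.*

*(a) If $\kappa<1$ and $n\leq2\kappa s\log p$, then for every fixed sum of Hilbertian norms, some $\mathbf f\in\mathcal M_r$ is recovered with probability at most $\sqrt\kappa+o(1)$.*

*(b) If $\kappa>1$ and $n\geq2\kappa s\log p$, then the HKL norm with weights $d_v=(\log r)^{k-|v|}$ recovers each $\mathbf f\in\mathcal M_r$ with high probability.*

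**Gain from the hierarchy.** Here $s\sim\binom rk$. The usual sufficient sample size for the Lasso on all interactions is $2s\log|V|\sim2ks\log p$. The hierarchy removes the factor $k$, and no other groups or weights lower the leading term further. The weights in (b) decrease with depth, whereas those analyzed by Bach (2009) increase.

## 4 Conclusion

We have determined how far hierarchical kernel learning can be improved for interactions of bounded order. With Boolean inputs, the best choice of groups and weights pays $\log p$ for each of the $s$ interactions. The best fixed convex regularizer pays it about $\sqrt s$ times. A regularizer that examines the inputs can pay it once for each relevant variable.

Several questions remain. We have not determined the threshold for sums of Hilbertian norms with Gaussian inputs, nor the dependence of the constants on $k$. It would also be useful to know whether the hierarchical whitening suggested by Bach (2009), which depends on the inputs, achieves part of the gain of Theorem 2(b).

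## Appendix A. Concentration Inequalities

Besides classical scalar inequalities, symmetrization and contraction, we use three known results.

**Moments of polynomials.** Let $\xi_j$ be independent and centered, with $\|\xi_j\|_{L_q}\leq C\sqrt q$ for $q\geq2$. Then
$$\Big\|\sum_{|u|\leq k}a_u\prod_{j\in u}\xi_j\Big\|_{L_q}\leq Cq^k\|a\|.\tag{5}$$
This follows by induction on the number of variables from the inequality $\|X+Y\|_{L_q}^2\leq\|X\|_{L_q}^2+(q-1)\|Y\|_{L_q}^2$, valid when $\mathbb E(Y|X)=0$ (Rio, 2009).

**Maxima of polynomials.** Let $Z=\max_FF(x)$, where $F$ ranges over a compact family of multilinear polynomials in independent Boolean or Gaussian variables. If $\|\nabla F(x)\|\leq\Gamma(x)$ for all $F$, then for $q\geq2$,
$$\|(Z-\mathbb EZ)_+\|_{L_q}\leq C\sqrt q\,\|\Gamma\|_{L_q}.\tag{6}$$
The Gaussian case is the $L_q$ Poincaré inequality (Pisier, 1986). In the Boolean case, Theorem 2 of Boucheron et al. (2005) gives this bound with $\Gamma^2$ replaced by the sum of the squared decreases of $Z$ under single sign changes. Each decrease is at most twice the absolute value of the corresponding partial derivative of a maximizing $F$.

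**Sample covariance matrices.** Let $u_1,\dots,u_n\in\mathbb R^d$ be i.i.d. with $\mathbb Eu_iu_i^\top={\rm I}$. Then (Rudelson, 1999; Tropp, 2016)
$$\mathbb E\Big\|\sum_iu_iu_i^\top\Big\|_{\rm op}\leq2n+C\log(2d)\,\mathbb E\max_i\|u_i\|^2.\tag{7}$$
If moreover $\|u_i\|^2\leq d$, the matrix Chernoff bound states that the smallest eigenvalue of this sum is below $(1-\eta)n$ with probability at most $d\exp(-\eta^2n/(2d))$, for $\eta\in(0,1)$ (Tropp, 2012).

## Appendix B. Proof of Theorem 1

We choose a target that is expensive for $\Omega$. We then interpolate its data by a convex combination of functions that are no more expensive.

### B.1 Choice of the Target

For Boolean inputs, let $t=1$ and $m=\lfloor\frac14\log_2p\rfloor$. For Gaussian inputs, let $t=\frac12\sqrt{\log p}$ and $m=1$. Define
$$\pi=\mathbb P(x_{11}\geq t),\qquad b=\mathbb E(x_{11}\mid x_{11}\geq t),\qquad R=b\sqrt r,\qquad\Lambda^2=\sum_{l=1}^k\binom rlb^{2l}.$$
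For large $p$, we have $\pi^m\geq p^{-1/4}$ and $t\leq b\leq t+1$. Moreover $R\to\infty$, $\Lambda\asymp R^k$ and $m\Lambda\asymp N$.

An interpolant of a sample also interpolates its subsamples, so we may take
$$n=\Big\lfloor\frac{(1-\theta)m\Lambda}{30(1+\sigma)}\Big\rfloor .$$
Then $n/m\to\infty$. By (A2), $n\leq R^{O(1)}$ and $n=p^{o(1)}$.

For $|K|=r$, let $f^K\in\mathcal F_K$ be the unit vector with coordinates $b^{|v|}/\Lambda$, $v\in V_K$. Let $E_K=\{x:x_j\geq t\text{ for all }j\in K\}$. For every $h\in\mathbb R^V$,
$$\mathbb E(h(x)\mid x\in E_K)=\Lambda\langle h,f^K\rangle.\tag{8}$$

Let $h^{K,\pm}$ minimize $\Omega$ on the closed ball of radius $\theta$ around $\pm f^K$. Then $\|h^{K,\pm}\|\leq2$ and $\pm\langle h^{K,\pm},f^K\rangle\geq1-\theta$. Let $\tau$ be the largest of the values $\Omega(h^{K,\pm})$, and let $\mathbf f=\pm f^{\mathbf K}$ be a center at which it is attained. Thus
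$$\|f-\mathbf f\|\leq\theta\quad\Longrightarrow\quad\Omega(f)\geq\tau.\tag{9}$$
If $\tau=+\infty$, no solution lies in this ball and the theorem holds. We assume from now on that $\tau$ is finite.

Choose disjoint sets $P_1,\dots,P_r$ of $\lfloor p/r\rfloor-1$ variables outside $\mathbf K$. Let $\mathcal K$ be the family of their *transversals*, that is, the sets formed by one variable from each $P_l$. Let $Q$ be the convex hull of the vectors $h^{K,\pm}$, $K\in\mathcal K$. Each of these $f^K$ is orthogonal to $\mathbf f$, so
$$\Omega(z)\leq\tau\quad\text{and}\quad\langle z,\mathbf f\rangle\leq\theta\qquad\text{for all }z\in Q.\tag{10}$$

For $I\subset\{1,\dots,n\}$ with $|I|\leq m$, let
$$P_l^I=\{j\in P_l:x_{ij}\geq t\text{ for all }i\in I\}.$$
Its size is binomial with mean at least $p^{3/4-o(1)}$. There are at most $r(n+1)^m\leq\exp(\log^2p)$ pairs $(l,I)$. By Chernoff's inequality, with high probability all of them satisfy
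$$|P_l^I|\geq\Big(1-\frac1{2r}\Big)\pi^{|I|}|P_l|\geq p^{1/2}.\tag{11}$$
On this event, let $z^{I,\pm}\in Q$ be the average of $h^{K,\pm}$ over the transversals of $P_1^I,\dots,P_r^I$. The two vectors $z^{\varnothing,\pm}$ are deterministic.

### B.2 Values of the Averages

The first lemma shows that the value at one observation is almost unaffected by the constraints at the others.

**Lemma 4.** *With high probability, for all $i$, all $|I|\leq m$ and both signs,*
$$|z^{I,\pm}(x_i)-z^{I\cap\{i\},\pm}(x_i)|\leq rp^{-1/8}.$$

**Proof.** Apply Eq. (5) with $q=2r\log p$, Markov's inequality, and a union bound over at most $2np^r$ choices. With high probability, $|h^{K,\pm}(x_i)|\leq M$ for all $K$, $i$ and signs, where $M=C(r\log p)^k=p^{o(1)}$.

Fix $i$, $I$ and a sign. Condition on a value of $x_i$ that satisfies this bound, and on sizes $|P_l^I|\geq p^{1/2}$. The sets $P_l^I$ are then independent, and each is uniform among the subsets of $P_l^{I\cap\{i\}}$ of its size.

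In the average that defines $z^{I\cap\{i\},\pm}(x_i)$, replace $P_l^{I\cap\{i\}}$ by $P_l^I$ for $l=1,\dots,r$ in turn. Given the previous steps, each step replaces the mean of a population bounded by $M$ with the mean of a uniform sample from it. By Hoeffding's inequality for sampling without replacement, the change exceeds $p^{-1/8}$ with probability at most $2\exp(-p^{1/4}/(2M^2))$. A union bound over $l$, $I$, $i$ and the signs concludes. ∎

The second lemma shows that each constraint produces a large value at its own observation.

**Lemma 5.** *With high probability, $\pm z^{\{i\},\pm}(x_i)\geq(1-\theta)\Lambda/2$ for all $i$ and both signs.*

**Proof.** We treat the sign $+$ and omit it from the notation; the other sign is identical. Let $\mu_K=\Lambda\langle h^K,f^K\rangle\geq(1-\theta)\Lambda$.

Given $x\in E_K$, write $x_j=b+\xi_j$ for $j\in K$, and $x_j=\xi_j$ otherwise. The $\xi_j$ satisfy the assumptions of Eq. (5). For Gaussian inputs, this is because the overshoot $x_j-t$ is stochastically dominated by a half-normal variable. By Eq. (8),
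$$h^K(x)-\mu_K=\sum_{u\neq\varnothing}a_u\prod_{j\in u}\xi_j,\qquad a_u=\sum_{v\supset u,\ v\setminus u\subset K}h_v^K\,b^{|v\setminus u|}.$$
Since $|v\setminus u|\leq k-1$, the Cauchy–Schwarz inequality gives $a_u^2\leq kR^{2k-2}\sum_{v\supset u}(h_v^K)^2$. Each $v$ has at most $2^k$ subsets, so $\|a\|\leq CR^{k-1}$. Therefore the variable
$$Y_i=\frac1{\pi^r|\mathcal K|}\sum_{K\in\mathcal K}1_{\{x_i\in E_K\}}\,|h^K(x_i)-\mu_K|^q$$
has expectation at most $(Cq^kR^{k-1})^q$.

On the event of Eq. (11), at least $\pi^r|\mathcal K|/2$ transversals satisfy $x_i\in E_K$. If the claimed bound fails at $i$, Jensen's inequality then gives $Y_i\geq\frac12((1-\theta)\Lambda/2)^q$. Since $\Lambda\asymp R^k$, this has probability $O(R^{-q})$ for each fixed $q$. As $n\leq R^{O(1)}$, a large enough $q$ allows a union bound over $i$. ∎

### B.3 Exact Interpolation

We show that, with high probability, both $y$ and $2y$ belong to $\Phi Q$. Let $\omega\in\{1,2\}$, $\bar z=(z^{\varnothing,+}+z^{\varnothing,-})/2$ and $u=\omega y-\Phi\bar z$.

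By Eq. (5) with a large fixed $q$, all the values $|u_i|$ and $|z^{\varnothing,\pm}(x_i)|$ are at most $\Lambda^{1/2}$ with high probability. The $u_i$ are i.i.d. with $\|u_i\|_{L_2}\leq4(1+\sigma)$. By Chebyshev's inequality, with high probability,
$$\|u\|_1\leq5(1+\sigma)n\leq(1-\theta)m\Lambda/6 .$$

We work on these events and on those of Lemmas 4 and 5. Take any $\alpha\in\mathbb R^n$. Let $I$ index its $m$ largest entries in absolute value, and let $a=\|\alpha_I\|_1$. The other entries are at most $a/m$ in absolute value, so
$$\langle\alpha,u\rangle\leq a\|u\|_\infty+\frac am\|u\|_1\leq a\Lambda\Big(\frac{1-\theta}6+o(1)\Big).$$
Split $I$ into $I_+$ and $I_-$ according to the sign of $\alpha_i$, and set $z=(z^{I_+,+}+z^{I_-,-})/2\in Q$. The two lemmas and the bound $\|\alpha\|_1\leq na$ give
$$\langle\alpha,\Phi(z-\bar z)\rangle\geq\frac a2\Big(\frac{(1-\theta)\Lambda}2-\Lambda^{1/2}\Big)-nar\,p^{-1/8}=a\Lambda\Big(\frac{1-\theta}4-o(1)\Big).$$
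The $o(1)$ terms do not depend on $\alpha$. For large $p$, we thus have $\max_{z\in Q}\langle\alpha,\Phi z\rangle\geq\langle\alpha,\omega y\rangle$ for every $\alpha$. Since $\Phi Q$ is compact and convex, $\omega y\in\Phi Q$.

To prove (a), take $z\in Q$ with $\Phi z=y$. Its objective is at most $\lambda\tau$. If some solution lies within distance $\theta$ of $\mathbf f$, Eq. (9) shows that $z$ is also a solution. By Eq. (10), $\|z-\mathbf f\|\geq1-\theta$.

To prove (b), take $z\in Q$ with $\Phi z=2y$. We have $\tau>0$ because $\Omega$ is a norm and $\theta<1$. The interpolant $z/2$ has objective at most $\lambda\tau/2$, so Eq. (9) excludes every point within distance $\theta$ of $\mathbf f$. ∎

## Appendix C. Proof of Theorem 2

We follow the primal-dual witness approach (Wainwright, 2009). Throughout, $\delta=\sqrt{n_0/n}\leq1$. In both cases of the theorem, $n_0\geq r^k+r\log p$ and $s\leq r^k$.

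### C.1 Conditioning of a Set of Variables

Let $D_q=r$ for Boolean inputs, and $D_q=r+q+\log n$ for Gaussian inputs.

**Lemma 6.** *If $|J|\leq2r$, $n\geq r^k$ and $q\geq2$, then*
$$\mathbb E\Psi_J\leq C\sqrt n,\qquad\|(\Psi_J-\mathbb E\Psi_J)_+\|_{L_q}\leq C\sqrt q\,D_q^{k/2-1}.$$

**Proof.** Let $B=\max_i(1+\sum_{j\in J}x_{ij}^2)^{1/2}$. Then $\|B\|_{L_{kq}}\leq C\sqrt{D_q}$. This is immediate for Boolean inputs, and follows from Gaussian concentration otherwise. At each $x_i$, the vector of monomials of degree at most $d$ in $J$ has norm at most $B^d$. Hence Eq. (7) gives
$$\mathbb E\Psi_J^2\leq2n+C\log(2r)(r+\log n)^{k-1}\leq Cn .$$

Next, $\Psi_J$ is the maximum of $\sum_ia_ih(x_i)$ over unit vectors $a$ and unit-norm multilinear polynomials $h$ of degree at most $k-1$ in $J$. The squared gradient of this expression is
$$\sum_{i,j}a_i^2\,\partial_jh(x_i)^2\leq B^{2k-4}\sum_j\|\partial_jh\|^2\leq kB^{2k-4},$$
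and Eq. (6) concludes. ∎

Since $D_2^{k/2-1}=o(\sqrt n)$, we can choose $C_0$ so that $\Psi_{\mathbf K}\leq C_0\sqrt n$ with high probability. As $\Psi_J$ is non-decreasing in $J$, no subset of $\mathbf K$ is then pruned.

### C.2 Global Optimality of the Reduced Solution

Restricting a decomposition in Eq. (4) to $V_{\mathbf K}$ replaces each $J$ by $J\cap\mathbf K$ and does not increase its cost. On $\mathcal F_{\mathbf K}$, the norm $\Omega_r$ can therefore be computed using only subsets of $\mathbf K$. With high probability, it coincides there with $\widehat\Omega_r$.

Let $\tilde f$ solve Eq. (1) over $\mathcal F_{\mathbf K}$ with $\Omega=\Omega_r$. The optimality conditions provide $\alpha\in\mathbb R^n$ such that, with $g=\Phi^\top\alpha$,
$$\|\alpha\|_\infty\leq\frac1n,\qquad\|g_{V_J}\|^2\leq\lambda^2|J|\quad\text{for all }J\subset\mathbf K,$$
and the objective at $\tilde f$ equals $\langle\alpha,y\rangle$. We take the $\alpha$ of least norm with these properties. It is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the noise and the variables in $\mathbf K$.

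We prove in Appendix C.3 that, with high probability, every set $J\not\subset\mathbf K$ used by the regularizer satisfies
$$\|g_{V_J\setminus V_{\mathbf K}}\|^2\leq C\delta^2\,|J\setminus\mathbf K|/r,\tag{12}$$
with a constant that does not depend on $\lambda$. Recall that $\lambda^2=C_2^2\delta^2/r$, and take $C_2^2>C$. Adding the bound for $J\cap\mathbf K$ gives $\|g_{V_J}\|^2<\lambda^2|J|$ for these sets.

For any $f$ with optimal decomposition $(f^J)$, the objective is at least
$$\langle\alpha,y\rangle+\sum_J\big(\lambda|J|^{1/2}\|f^J\|-\langle g,f^J\rangle\big).$$
Every term of the sum is non-negative, and it is positive when $J\not\subset\mathbf K$ and $f^J\neq0$. Hence all solutions belong to $\mathcal F_{\mathbf K}$.

### C.3 Concentration for Irrelevant Variables

**Fixed norm.** Fix a set $J'$ of $j\in\{1,\dots,r\}$ irrelevant variables. Let $U=V_{\mathbf K\cup J'}\setminus V_{\mathbf K}$ and $Z=\|g_U\|$. Then $|U|\leq Cjr^{k-1}$, and $Z^2$ bounds the left side of Eq. (12) whenever $J\setminus\mathbf K=J'$.

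By Chebyshev's inequality, outside one event of probability at most $Cr^{k-1}/n=o(1)$, we have $\sum_i\Phi_w(x_i)^2\leq2n$ for all $w\subset\mathbf K$ with $|w|<k$. Given $\mathcal G$, each $g_v$ with $v\in U$ is a sum of independent centered terms. Outside this event, we therefore have
$$\mathbb E(Z\mid\mathcal G)\leq\sqrt{2|U|/n}\leq C\delta\sqrt{j/r}.$$

Moreover, $Z$ is the maximum of $\sum_i\alpha_ih(x_i)$ over unit vectors $h$ supported on $U$. The squared gradient of this expression in the variables of $J'$ is at most
$$n^{-2}\sum_{l\in J'}\sum_i\partial_lh(x_i)^2\leq k\,\Psi_{\mathbf K\cup J'}^2/n^2 .$$
We apply Eq. (6) conditionally on $\mathcal G$, integrate its $q$-th power, and use Lemma 6. With $q=2j\log p$, this gives
$$\|(Z-\mathbb E(Z\mid\mathcal G))_+\|_{L_q}\leq C\Big(\sqrt{\frac qn}+\frac{qD_q^{k/2-1}}n\Big)\leq C\Big(\sqrt{\frac{j\log p}n}+\frac jr\cdot\frac{N+(\log n)^{k/2}}n\Big)\leq C\delta\sqrt{\frac jr}.$$
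By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $p^{-2j}$. There are at most $p^j$ sets $J'$ of size $j$, so a union bound proves Eq. (12).

**Pruned regularizer.** Fix $J$ with $|J|\leq r$ and $j=|J\setminus\mathbf K|\geq1$. For $S\subset J\setminus\mathbf K$, let $U_S=\{v\in V_J:|v\cap S|=1\}$. Each $v\in V_J\setminus V_{\mathbf K}$ belongs to $U_S$ for at least a fraction $2^{-k}$ of the sets $S$. Thus
$$\|g_{V_J\setminus V_{\mathbf K}}\|^2\leq2^k\max_S\|g_{U_S}\|^2 .$$

Condition on the noise and on all variables outside $S$. For a unit vector $h$ supported on $U_S$,
$$\langle g,h\rangle=\sum_i\sum_{l\in S}x_{il}\,\alpha_i\,\partial_lh(x_i)$$
is linear in the remaining variables. It is sub-Gaussian with variance proxy $\Psi_{J\setminus S}^2/n^2$. We use a $1/2$-net of the unit sphere with at most $5^{|U_S|}$ points, where $|U_S|\leq Cjr^{k-1}$. With probability at least $1-e^{-q}$,
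$$\|g_{U_S}\|^2\leq C(jr^{k-1}+q)\,\Psi_{J\setminus S}^2/n^2 .$$
Take $q=r+3j\log p$, and a union bound over the at most $2^r(2p)^j$ pairs $(J,S)$ for each $j$. If $J$ is not pruned, then $\Psi_{J\setminus S}^2\leq C_0^2n$. This proves Eq. (12) with $n_0=r^k+r\log p$.

### C.4 Error of the Reduced Solution

For $\Delta\in\mathcal F_{\mathbf K}$, let $L(\Delta)=\frac1n\sum_i(|\varepsilon_i-\Delta(x_i)|-|\varepsilon_i|)$. Since $\Omega_r(\Delta)\leq\sqrt r\|\Delta\|$, the objective at $\mathbf f+\Delta$ minus the objective at $\mathbf f$ is at least
$$L(\Delta)-C_2\delta\|\Delta\|.\tag{13}$$

Fix $\rho>0$, and let $Z=\max_{\|\Delta\|=\rho}(\mathbb EL(\Delta)-L(\Delta))$. Symmetrization and contraction give $\mathbb EZ\leq2\rho\sqrt{s/n}\leq2\rho\delta$. Let $\widehat\Sigma$ be the empirical second-moment matrix of the features in $V_{\mathbf K}$. Bounding $\widehat\Sigma-{\rm I}$ in Frobenius norm gives $\mathbb E\|\widehat\Sigma\|_{\rm op}\leq1+Cs/\sqrt n$. By the Efron–Stein inequality,
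$${\rm var}\,Z\leq\frac{2\rho^2}n\big(1+\mathbb E\|\widehat\Sigma\|_{\rm op}\big)\leq\frac{C\rho^2\delta^2}{\sqrt{n_0}} .$$
Hence $Z\leq3\rho\delta$ with high probability. By Eq. (5) and the Paley–Zygmund inequality, we also have $\mathbb P(|\Delta(x)|\geq\|\Delta\|/2)\geq c$.

Suppose that $\sigma>0$. The function $a\mapsto\mathbb E|\varepsilon_1-a|-\mathbb E|\varepsilon_1|$ increases with $|a|$, and is at least $ca^2/\sigma$ for $|a|\leq\sigma$. Therefore $\mathbb EL(\Delta)\geq c\rho^2/\sigma$ when $\|\Delta\|=\rho\leq\sigma$. Take $\rho=C_3\sigma\delta$ with $cC_3>3+C_2$, and take $C_1$ large enough that $\rho\leq\sigma$. Then Eq. (13) is positive on the sphere of radius $\rho$. By convexity, every solution is within distance $\rho$ of $\mathbf f$.

If $\sigma=0$, take $\rho=1$. Then $\mathbb EL(\Delta)\geq c$, and Eq. (13) is positive on the unit sphere when $C_1$ is large. By homogeneity it is positive for every $\Delta\neq0$, so $\hat f=\mathbf f$. ∎

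## Appendix D. Proof of Theorem 3

### D.1 Sums of Hilbertian Norms on Diffuse Vectors

Let $\mathbf f$ maximize $\Omega$ over the unit vectors of $\mathcal M_r$, and let $\tau=\Omega(\mathbf f)$. Let $U$ be the set of $k$-element subsets disjoint from $\mathbf K$, and fix $\eta\in(0,1)$.

**Lemma 7.** *Let $(\xi_w)_{w\in U}$ be centered and pairwise independent, with $\mathbb E|\xi_w|\leq1$ and $\mathbb E\xi_w^2\leq p^{1-\eta}$. Then $\mathbb E\,\Omega(\xi/|U|)\leq(1+o(1))\,\tau/\sqrt s$.*

**Proof.** Let $K$ be a uniform $r$-element set disjoint from $\mathbf K$. Let $s_k=\binom rk\sim s$ and $\rho=\mathbb P(w\subset K)=s_k/|U|$. For distinct $w,w'\in U$, we have $\mathbb P(w'\subset K\mid w\subset K)\leq2r/p$.

Fix one matrix $A=A_G$, and let $u_w$ be the norm of its column $w\in U$. Set $T_G=\mathbb E\max_{w\subset K}u_w$, and let $H$ index the $M=\lceil p^{1-\eta/2}\rceil$ largest values $u_w$. Considering the events on which $K$ contains exactly one element of $H$, we get
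$$T_G\geq(1-2Mr/p)\,\rho\sum_{w\in H}u_w=(1-o(1))\,\rho\sum_{w\in H}u_w .$$
In particular, $u_w\leq2T_G/(\rho M)$ for $w\notin H$. It follows that
$$\rho\sum_{w\notin H}u_w^2=\mathbb E\sum_{w\notin H,\ w\subset K}u_w^2\leq\frac{2s_kT_G^2}{\rho M}.$$
The triangle inequality on $H$ and orthogonality outside $H$ now give
$$\mathbb E\|A\xi\|\leq\sum_{w\in H}u_w+p^{(1-\eta)/2}\Big(\sum_{w\notin H}u_w^2\Big)^{1/2}\leq(1+o(1))\frac{T_G}\rho,$$
uniformly in $G$.

Finally, let $h$ have independent random signs on the $k$-element subsets of $K$, and zeros elsewhere. Jensen's inequality gives $T_G\leq\mathbb E\|A_Gh\|$, so $\sum_GT_G\leq\mathbb E\,\Omega(h)\leq\tau\sqrt{s_k}$. Summing over $G$ and dividing by $|U|$ concludes. ∎

### D.2 Lower Bound

We construct an interpolant from a truncated Riesz product. It plays the role of the $\ell_1$-quotient property in compressed sensing (Wojtaszczyk, 2010).

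We may take $n=\lfloor2\kappa s\log p\rfloor$, so that $n\leq s^{O(1)}=p^{o(1)}$. By Eq. (5), with high probability $\|y\|^2=(1+o(1))n$ and $\|y\|_\infty\leq s^{1/4}$. We condition on such a $y$. The columns $\Phi_w\in\{-1,1\}^n$, $w\in U$, remain uniform and pairwise independent.

Let $\gamma=(1-\eta)\sqrt{2\log p/n}$, so that $\gamma\|y\|_\infty\to0$. For $\chi$ uniform on $\{-1,1\}^n$, define
$$P(\chi)=\prod_i(1+\gamma y_i\chi_i),\qquad\tilde P=P\,1_{\{P\leq p^{1-\eta}\}},\qquad\phi(\chi)=\frac{\tilde P(\chi)-\tilde P(-\chi)}2 .$$
Then $P$ is a probability density with $\mathbb EP(\chi)\chi=\gamma y$. The function $\phi$ is centered, with $\mathbb E|\phi|\leq1$ and $\mathbb E\phi^2\leq p^{1-\eta}$. A second-order expansion of each factor gives $\log\mathbb EP^{1+\eta}=(1+o(1))\,\eta(1+\eta)\gamma^2\|y\|^2/2$. Hence
$$\|\mathbb E\phi(\chi)\chi-\gamma y\|_\infty\leq\mathbb E(P-\tilde P)\leq p^{-\eta(1-\eta)}\,\mathbb EP^{1+\eta}=p^{-\eta^3(1-\eta)+o(1)}.$$

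Set $z_w=\phi(\Phi_w)/(\gamma|U|)$ for $w\in U$, and $z_w=0$ otherwise. By Lemma 7,
$$\mathbb E\,\Omega(z)\leq\Big(\frac{\sqrt\kappa}{1-\eta}+o(1)\Big)\tau .$$
Each coordinate of $\Phi z$ has variance at most $p/(\gamma^2|U|)\leq p^{-1+o(1)}$. Thus $\|y-\Phi z\|\leq p^{-\eta'}$ with high probability, for some $\eta'>0$ depending on $\eta$.

To remove this residual, let $z^i=(\Phi_w(x_i)/|U|)_{w\in U}$ for $i\leq n$. By Lemma 7 and Markov's inequality, $\sum_i\Omega(z^i)\leq n\tau$ with high probability. The $n\times n$ matrix with columns $\Phi z^i$ has mean ${\rm I}$ and entries of variance at most $1/|U|$. With high probability, it is invertible with inverse of norm at most $2$. Adding a combination of the $z^i$ therefore turns $z$ into an exact interpolant, at an extra cost of at most $2p^{-\eta'}n\tau=o(\tau)$.

Recovery requires this interpolant to have norm at least $\tau$. By Markov's inequality, this has probability at most $\sqrt\kappa/(1-\eta)+o(1)$. Letting $\eta\to0$ proves (a).

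### D.3 Upper Bound

Let $W=V_{\mathbf K}$. For $f\in\mathcal F_{\mathbf K}$, the Cauchy–Schwarz inequality gives
$$\Omega(f)\leq\big(\sqrt s+(\log r)^k\sqrt{2^kr^{k-1}}\big)\|f\|=(1+o(1))\sqrt s\,\|f\| .$$
A subgradient $\zeta$ at $\mathbf f$ of the restriction of $\Omega$ to $\mathcal F_{\mathbf K}$ thus satisfies $\|\zeta\|^2\leq(1+o(1))s$.

Since $n/(s\log s)\to\infty$, the matrix Chernoff bound gives $\lambda_{\min}(\Phi_W^\top\Phi_W)\geq(1-o(1))n$ with high probability. On this event, let $\alpha=\Phi_W(\Phi_W^\top\Phi_W)^{-1}\zeta$ and $g=\Phi^\top\alpha$. Then $g_W=\zeta$ and $\|\alpha\|^2\leq(1+o(1))/(2\kappa\log p)$.

Choose $a\in(0,1)$ and $\eta>0$ with $\kappa a^2>1+\eta$, and condition on the relevant variables. For $w\notin W$, Hoeffding's inequality gives
$$\mathbb P(|g_w|>a)\leq2p^{-1-\eta},\qquad\mathbb P(|g_w|>\sqrt k)\leq2p^{-k-\eta}.$$
With $M=\lceil k/\eta\rceil$, the following therefore hold with high probability.

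1. $|g_w|\leq\sqrt k$ for all $w\notin W$.
2. $|g_w|\leq a$ for all $w$ with exactly one irrelevant variable, since there are at most $(s+1)p$ such sets.
3. For each $v$ of size $k-1$, fewer than $M$ variables $j\notin\mathbf K\cup v$ satisfy $|g_{v\cup\{j\}}|>a$. Indeed, these events are independent given the variables in $\mathbf K\cup v$, so the total failure probability is at most $p^{k-1}(2p^{-\eta})^M$.

We assign each $w\notin W$ to a vertex $v\notin W$ with $w\in{\rm D}(v)$. If $|w|=k$ and $|g_w|>a$, then $w$ has at least two irrelevant variables, and we obtain $v$ by removing one of them. Otherwise we take $v=w$.

The entries of $g$ assigned to a vertex of size $k$ have norm at most $a$. Those assigned to a smaller vertex have norm at most $\sqrt{kM}\leq a\log r$. Thus, for all $f$,
$$\sum_{w\notin W}g_wf_w\leq a\,\Omega'(f),\qquad\text{where }\ \Omega'(f)=\sum_{v\notin W}d_v\|f_{{\rm D}(v)}\| .$$
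If $f$ is an interpolant, then $\langle g,f-\mathbf f\rangle=0$, and so
$$\Omega(f)\geq\Omega(f_W)+\Omega'(f)\geq\Omega(\mathbf f)+\langle\zeta,f_W-\mathbf f\rangle+\Omega'(f)\geq\Omega(\mathbf f)+(1-a)\,\Omega'(f).$$
Every minimizing interpolant is therefore supported on $W$. It equals $\mathbf f$ because $\Phi_W$ is injective. ∎
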